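\documentclass[preprint,11pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DD}{\mathcal{D}}

\begin{document}
\begin{frontmatter}

\title{Tight Continuity and Metastability Bounds for Circuits of Thresholded Mode-Switched ODEs with Finite Contact Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A digitized hybrid gate lets its delayed binary inputs select an ODE, and obtains its binary output by comparing one state variable with a threshold. Ferdowsi, F\"ugger, Nowak, Schmid and Drmota proved that such gates are continuous in the $1$-norm, and concluded that no circuit built from them filters short pulses in bounded time. Neither result comes with a rate.

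We determine the rates for gates whose trajectories meet the threshold with contact order at most $r$. Such an $r$ exists for all autonomous analytic gates with a compact state space that cannot rest on the threshold. Consider a circuit, possibly with feedback, whose pure delays are at least $\delta>0$ and in which every gate has at most $c$ inputs driven by gates, where $c\ge2$. At inputs with a bounded number of transitions, its behavior on $[0,T]$ is Lipschitz continuous with constant $c^{T^2/(2\delta^2)+O(T)}$ if $r=1$, and H\"older continuous with exponent $r^{-\lfloor T/\delta\rfloor}$ if $r\ge2$. If it solves short-pulse filtration, the pulse lengths still unresolved after time $T$ have measure at least $c^{-T^2/(2\delta^2)-O(T)}$, respectively $\exp(-O(Tr^{T/\delta}))$. Circuits with exactly tuned delays attain these bounds, up to $O(T\log T)$ in the exponent for $r=1$ and up to the constants in the exponents for $r\ge2$. For $r=1$ they consist of first-order RC gates only, so even these can resolve metastability faster than the exponential law of analog circuits allows. Without finite contact order, no general rate exists, even for smooth ODEs.
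\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

In a \emph{thresholded hybrid system}, binary input signals decide which of several ordinary differential equations (ODEs) governs a continuous state, and a comparator turns this state into a binary output. Since inputs and outputs have the same type, such systems can be wired together freely. Their main application is the timing analysis of digital circuits, where each of them models one logic gate and is called a \emph{digitized hybrid gate} \cite{HSCC,FFNSD}.

The central theorem about this model, due to Ferdowsi, F\"ugger, Nowak, Schmid and Drmota \cite[Theorem~8]{FFNSD}, says that the output of a gate depends continuously on its inputs in the $1$-norm on $[0,T]$. It does not say how small an input error has to be for a given output accuracy, or how this requirement deteriorates with $T$ once gates are connected in feedback loops. In this paper, we answer both questions for gates that have contact of finite order with their threshold, and we show that some such restriction is necessary.

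\paragraph*{Continuity and metastability}
The usual test for a digital delay model is the \emph{short-pulse filtration} (SPF) problem of F\"ugger, Nowak and Schmid \cite{FNS}, which asks for a nontrivial circuit that never emits a short pulse. Physical circuits can solve it, but not in bounded time, because metastability is unavoidable \cite{Marino}. A model is called \emph{faithful} for SPF if it has the same two properties. Pure and inertial delays are not \cite{FNS}. The involution delay model is \cite{FNNS}, and the continuity theorem extends this to digitized hybrid gates \cite{HSCC,FFNSD}. Recent work on symbolic timing analysis builds on the same model \cite{EFS}.

Circuit designers use a more precise statement than the failure of bounded time: the window of input timings that leave a latch undecided for time $T$ shrinks exponentially in $T$ \cite{Veendrick}. For one particular storage loop with involution channels, F\"ugger et al.\ \cite{FMNNS} obtained the corresponding logarithmic bound on the stabilization time. We are not aware of any rate that has been proved for all circuits of digitized hybrid gates. It turns out that the exponential law does not hold in general. Two mechanisms break it: transition rates that grow without bound, and tangencies with the threshold.

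Both mechanisms have relatives in the literature. Parity feedback produces ever denser transitions in Boolean delay equations \cite{GM}, and a fast oscillation makes a comparator act like an amplifier, which is the principle of dither \cite{ZS}. Tangencies cause square-root singularities in impact oscillators \cite{Nordmark} and in delayed relay systems \cite{Sieber}. Our contribution is to bound the accumulated effect of these mechanisms in an arbitrary circuit, and to construct circuits that attain the bounds.

\paragraph*{Detailed contributions}
Below, $\delta>0$ is a lower bound on all pure delays, $c\ge2$ bounds the number of inputs of a gate that are driven by gates, and $r$ bounds the order of contact with the threshold (Definition~\ref{def:order}). Continuity bounds are stated at inputs with a bounded number of transitions. The perturbed input is arbitrary.
\begin{enumerate}
\item[(1)] A gate of order $r$ is H\"older continuous with exponent $1/r$ (Theorem~\ref{thm:gate}). Autonomous analytic gates with a compact state space have finite order, unless they can rest on the threshold (Lemma~\ref{lem:criteria}).
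\item[(2)] On $[0,T]$, a circuit with arbitrary feedback has Lipschitz constant at most $c^{T^2/(2\delta^2)+O(T)}$ if $r=1$, and H\"older exponent at least $r^{-\lfloor T/\delta\rfloor}$ if $r\ge2$. For $r=1$ and executions with $O(T)$ transitions, the Lipschitz constant is $e^{O(T)}$ (Theorem~\ref{thm:main}).
\item[(3)] In these three cases, the metastability window of an SPF circuit is at least $c^{-T^2/(2\delta^2)-O(T)}$, $\exp(-O(Tr^{T/\delta}))$ and $e^{-O(T)}$, respectively (Theorem~\ref{thm:window}). This strengthens the impossibility of bounded SPF for gates of finite order.
\item[(4)] For every $c\ge2$, a circuit of first-order RC gates attains the leading term $T^2/(2\delta^2)$ in (2) and (3) (Theorem~\ref{thm:tight1}). For every $r\ge2$, a circuit with polynomial ODEs attains the H\"older exponent up to a constant factor, and the window up to the constant in the exponent (Theorem~\ref{thm:tightr}). These circuits start in equilibrium and use exactly tuned delays.
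\item[(5)] Under the hypotheses of \cite{FFNSD} alone, the window can decay faster than any prescribed function, even if all ODEs are smooth (Theorem~\ref{thm:norate}).
\end{enumerate}

\paragraph*{Paper organization}
Section~\ref{sec:odes} provides the estimates for mode switching and thresholding, and Section~\ref{sec:gates} applies them to single gates. Section~\ref{sec:circuits} contains the main theorem on circuits and its consequences for SPF. The matching constructions follow in Section~\ref{sec:exp} for order $1$ and in Section~\ref{sec:tangent} for higher orders. Section~\ref{sec:conclusions} concludes the paper.

\section{Thresholded Mode-Switched ODEs}\label{sec:odes}

In this section, we first bound the effect of a perturbed mode-switch signal on the analog state. We then bound the time that the state can spend near the threshold. Throughout, $\lambda$ is the Lebesgue measure, $\one\{\cdot\}$ is an indicator, and $\pi_1$ is the projection onto the first coordinate.

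\subsection{Sensitivity of ODE mode switching}

A \emph{system} consists of a state space $X\subseteq\IR^n$, a threshold $\xi\in\IR$, and a finite set $F$ of continuous functions $f:[0,\infty)\times X\to\IR^n$, called \emph{modes}. All modes are bounded in norm by $M$ and are Lipschitz continuous in $x$ with constant $K\ge1$, uniformly in $t$. Every solution of $\dot x=f(t,x)$ that starts in $X$ is assumed to exist in $X$ for all later times.

An \emph{arc} is a function $g=\pi_1x-\xi$, where $x$ is a solution for a single mode on a compact interval of positive length. In place of the condition on alternating critical points in \cite{FFNSD}, we assume throughout that \emph{every arc has finitely many zeros}. This makes thresholded outputs step functions. For autonomous analytic modes, it just says that no solution rests on the threshold.

A \emph{mode-switch signal} is a right-continuous map $a:[0,\infty)\to F$ with finitely many switches in every bounded interval. Its \emph{trajectory} $x_a$ is the continuous, piecewise differentiable solution of $\dot x=a_t(t,x)$ with a given initial state.

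The following lemma is a weighted form of \cite[Theorem~3]{FFNSD}. The weight avoids the loss of a factor $e^{KT}$ in every pass through a feedback loop.

\begin{lem}\label{lem:gronwall}
For mode-switch signals $a,\tilde a$ and a common initial state,
\[
\|x_a(t)-x_{\tilde a}(t)\|\le 2Me^{Kt}\int_0^t e^{-Ks}\,\one\{a_s\ne\tilde a_s\}\,ds .
\]
\end{lem}
\begin{proof}
The left-hand side is at most
\[
V(t)=\int_0^t\bigl(K\|x_a(s)-x_{\tilde a}(s)\|+2M\,\one\{a_s\ne\tilde a_s\}\bigr)\,ds .
\]
Hence $V'\le KV+2M\,\one\{a_t\ne\tilde a_t\}$ almost everywhere. Multiply by $e^{-Kt}$ and integrate.
\end{proof}

\subsection{Sensitivity of thresholding}

Two trajectories at distance $\eta$ can yield different outputs only while the first one is within $\eta$ of the threshold. The next definition controls how long this can last.

\begin{dfn}[Contact order]\label{def:order}
Let $r\ge1$ be an integer. A system has \emph{order $r$} if there are $\gamma,\rho\in(0,1]$ with the following property. For every arc $g$ on an interval $J$ of length at most $\rho$, there is some $j\in\{0,\dots,r\}$ such that $g\in C^j(J)$ and $|g^{(j)}|\ge\gamma$ on all of $J$.
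\end{dfn}

Order $r$ implies every larger order. Order $1$ means that the threshold is always crossed with a slope bounded away from zero.

\begin{lem}\label{lem:criteria}
Let $X$ be compact and let all modes be autonomous. For a mode $f$, put $h_0=\pi_1-\xi$ and $h_{j+1}=\nabla h_j\cdot f$.
\begin{enumerate}
\item[(a)] If every mode is $C^{r-1}$ near $X$ and its functions $h_0,\dots,h_r$ have no common zero in $X$, then the system has order $r$.
\item[(b)] If every mode is real analytic near $X$, then the system has finite order.
\item[(c)] If every mode is affine, then the system has order $n$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Along a solution, $g^{(j)}(t)=h_j(x(t))$. By compactness, there is $\gamma\in(0,1]$ with $\max_{j\le r}|h_j|\ge2\gamma$ on $X$ for all modes. The $h_j$ are uniformly continuous on $X$, and $\|\dot x\|\le M$. So each $h_j(x(t))$ varies by at most $\gamma$ on intervals of some fixed length $\rho$.

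(b) A common zero of all $h_j$ would start an analytic arc that vanishes identically, which is excluded. The compact sets $\{x\in X: h_0(x)=\dots=h_r(x)=0\}$ thus decrease to the empty set, and one of them is empty. Now apply (a).

(c) If $f(x)=Bx+b$, then $h_{j+1}=\pi_1B^jf$. By the Cayley--Hamilton theorem, a common zero of $h_0,\dots,h_n$ is a common zero of all $h_j$. As in (b), there is none.
\end{proof}

The following lemma rests on the classical one-dimensional sublevel set estimate, see \cite{CCW}. We include the short proof.

\begin{lem}\label{lem:sublevel}
Consider a system of order $r$ and a compact interval $J$ of length $\ell>0$. Let $a$ have at most $N$ switches in the interior of $J$, and put $g=\pi_1x_a-\xi$ and $m=N+\lceil\ell/\rho\rceil$. Then $g$ has at most $rm$ zeros in $J$, and for all $\eta\ge0$,
\[
\lambda\{t\in J:|g(t)|\le\eta\}\le 2rm\,(\eta/\gamma)^{1/r}.
\]
\end{lem}
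\begin{proof}
Cut $J$ into at most $m$ pieces of length at most $\rho$ with no switch in their interior. It suffices to treat one piece. Let $j$ be as in Definition~\ref{def:order}. By Rolle's theorem, the piece contains at most $j\le r$ zeros.

Let $\Sigma$ be the compact subset of the piece where $|g|\le\eta$, and let $\mu=\lambda(\Sigma)$. If $\eta\ge\gamma$, the bound follows from $\mu\le\rho\le1$. So let $\eta<\gamma$ and $\mu>0$, which forces $j\ge1$. Put $t_0=\min\Sigma$. For $1\le i\le j$, let $t_i$ be the least $t$ with $\lambda(\Sigma\cap(-\infty,t])=i\mu/j$. These points lie in $\Sigma$ and satisfy $|t_i-t_l|\ge|i-l|\mu/j$. The mean value theorem for divided differences gives
\[
\frac{\gamma}{j!}\le\Bigl|\sum_{i=0}^j\frac{g(t_i)}{\prod_{l\ne i}(t_i-t_l)}\Bigr|
\le\eta\Bigl(\frac j\mu\Bigr)^j\sum_{i=0}^j\frac1{i!\,(j-i)!}
=\frac{\eta}{j!}\Bigl(\frac{2j}{\mu}\Bigr)^j .
\]
Hence $\mu\le2j(\eta/\gamma)^{1/j}\le2r(\eta/\gamma)^{1/r}$.
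\end{proof}

\section{H\"older Continuity of Digitized Hybrid Gates}\label{sec:gates}

A \emph{binary signal} is a function $s:\IR\to\{0,1\}$ that is constant on $(-\infty,0)$, where it takes its \emph{initial value}, and has finitely many transitions in every bounded interval. Values at isolated points are ignored. We write $\|s-\tilde s\|_T=\int_0^T|s-\tilde s|$, and sum over the components for vectors of signals. The initial values of all inputs are regarded as part of the gate or circuit, so any two inputs that we compare share them.

\begin{dfn}[Digitized hybrid gate, after \cite{FFNSD}]
A \emph{gate} $G$ with $q$ inputs consists of a system, an initial state $x_0\in X$, pure delays $\delta_1,\dots,\delta_q\ge0$, and a choice function $\{0,1\}^q\to F$. On input $u=(u_1,\dots,u_q)$, its mode $a_t$ is the one chosen for $(u_1(t-\delta_1),\dots,u_q(t-\delta_q))$. Its output is $G(u)(t)=\one\{\pi_1x_a(t)>\xi\}$, with initial value $\one\{\pi_1x_0>\xi\}$. The order of $G$ is that of its system.
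\end{dfn}

The basic example is the \emph{exp-gate}. It has $X=[0,1]$, a threshold in $(0,1)$, and the RC dynamics
\begin{equation}\label{eq:exp}
\dot x=b-x
\end{equation}
of the exp-channel of \cite{FNNS}. Its \emph{drive} $b\in\{0,1\}$ is a Boolean function of the delayed inputs. Exp-gates have order $1$ by Lemma~\ref{lem:criteria}(c). The same lemma shows that the planar affine NOR model of \cite{FMOS} has order $2$, since in each of its modes the output voltage tends to a supply rail and so cannot rest on the threshold.

Combining the two parts of Section~\ref{sec:odes} yields:

\begin{thm}\label{thm:gate}
Let $G$ be a gate of order $r$, let $T>0$, and let the input $u$ have at most $N$ transitions in $[0,T]$. Then, for every input $\tilde u$,
\[
\|G(u)-G(\tilde u)\|_T\le 2r\bigl(N+\lceil T/\rho\rceil\bigr)\Bigl(\frac{2Me^{KT}}{\gamma}\,\|u-\tilde u\|_T\Bigr)^{1/r}.
\]
\end{thm}
\begin{proof}
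Let $a,\tilde a$ be the two mode-switch signals. They differ on a subset of $[0,T]$ of measure at most $\|u-\tilde u\|_T$. By Lemma~\ref{lem:gronwall}, the states differ by at most $\eta=2Me^{KT}\|u-\tilde u\|_T$. The outputs can therefore differ only where $|\pi_1x_a-\xi|\le\eta$. Since $a$ has at most $N$ switches in $(0,T)$, Lemma~\ref{lem:sublevel} gives the claim.
\end{proof}

Note that only the transitions of $u$ are counted. The perturbed input $\tilde u$ may contain any number of glitches.

\section{Composing Gates in Circuits}\label{sec:circuits}

In this section, we extend Theorem~\ref{thm:gate} to circuits with feedback, and derive lower bounds for short-pulse filtration. Instead of unrolling the loops as in \cite{FNNS,FFNSD}, we follow the error through time slots of length $\delta$.

\subsection{Continuity of executions}

A \emph{circuit} consists of finitely many gates and input ports. Every gate input is driven by one port or one gate, and an output port shows the output of a gate. We assume that all pure delays are at least $\delta>0$. We let $c\ge2$ be an upper bound on the \emph{internal fan-in}, which is the largest number of inputs of a single gate that are driven by gates.

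The signals up to time $j\delta$ determine all modes up to time $(j+1)\delta$, and every output transition of a gate occurs at a zero of one of its arcs. By induction on $j$, each vector $u$ of port signals thus determines a unique \emph{execution}, which assigns a binary signal $s_\Gamma$ to every port and gate $\Gamma$; compare \cite[Section~4.1]{FFNSD}. If $\tilde s$ is the execution for $\tilde u$, we put
\[
\DD_T(u,\tilde u)=\max_{\text{gates }G}\|s_G-\tilde s_G\|_T .
\]

We can now state our main result.

\begin{thm}[Modulus of continuity of circuits]\label{thm:main}
For every circuit of gates of order $r$, there is a constant $C$ such that the following holds. Let $T\ge\delta$ and $k=\lfloor T/\delta\rfloor$. Let $u$ have at most $N$ transitions in $[0,T]$, let $\tilde u$ be arbitrary, and put $d=\|u-\tilde u\|_T$.
\begin{enumerate}
\item[(a)] If $r=1$, then $\DD_T(u,\tilde u)\le\bigl(C(N+1)\bigr)^k\,c^{k^2/2}\,d$.
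\item[(b)] If $r\ge2$, then $\DD_T(u,\tilde u)\le C^k(N+1)^2\,d^{\,r^{-k}}$.
\item[(c)] If $r=1$ and the execution for $u$ has at most $S$ transitions in $[0,T]$ altogether, then $\DD_T(u,\tilde u)\le\bigl(C(1+S/k)\bigr)^k\,d$.
\end{enumerate}
\end{thm}
\begin{proof}
Choose $K,M,\gamma,\rho$ common to all gates, and let $Q$ be the total number of gate inputs. The constants $C_1,C_2,C_3\ge1$ below depend on the circuit only. For $1\le j\le k$, let $n_j$ be the total number of transitions of the $Q$ delayed gate inputs in $(j\delta,(j+1)\delta)$, in the execution for $u$.

\emph{Step 1: propagation of the error.} For $1\le j\le k+1$, let
\[
E_j=\max\Bigl\{\min\{d,1\},\ \max_G\int_0^{j\delta}e^{-Kt}|s_G(t)-\tilde s_G(t)|\,dt\Bigr\}.
\]
Then $E_j\le1$, because $K\ge1$. During $[0,\delta)$ all gates see initial values only, so $E_1\le d$.

Fix $1\le j\le k$, a gate $G$, and $t\le(j+1)\delta$. If an input of $G$ with pure delay $\delta_i\ge\delta$ is driven by $\Gamma$, then
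\[
\int_0^te^{-Ks}|s_\Gamma(s-\delta_i)-\tilde s_\Gamma(s-\delta_i)|\,ds
\le\int_0^{j\delta}e^{-Ks}|s_\Gamma(s)-\tilde s_\Gamma(s)|\,ds\le E_j .
\]
This also holds if $\Gamma$ is a port, since $j\delta\le T$. By Lemma~\ref{lem:gronwall}, the two states of $G$ at time $t$ differ by at most $\eta_j=2MQe^{K(j+1)\delta}E_j$. Lemma~\ref{lem:sublevel} then yields
\[
\int_{j\delta}^{(j+1)\delta}e^{-Kt}|s_G-\tilde s_G|\,dt
\le e^{-Kj\delta}\cdot2r\bigl(n_j+\lceil\delta/\rho\rceil\bigr)(\eta_j/\gamma)^{1/r}.
\]
The exponential factors on the right combine to at most $e^{K\delta}$, and $E_j\le E_j^{1/r}$. Hence $E_{j+1}\le C_1(1+n_j)E_j^{1/r}$. Iterating this and using $T<(k+1)\delta$, we obtain
\begin{equation}\label{eq:product}
\DD_T(u,\tilde u)\le e^{K(k+1)\delta}\;d^{\,r^{-k}}\prod_{j=1}^k\bigl(C_1(1+n_j)\bigr)^{r^{j-k}} .
\end{equation}

\emph{Step 2: counting transitions.} Let $\nu_j$ be the largest number of transitions of a gate output in $[0,j\delta]$, in the execution for $u$. Then $\nu_0\le1$. For $j<k$, a gate switches modes at most $c\nu_j+QN$ times in $(0,(j+1)\delta)$. The bound on zeros in Lemma~\ref{lem:sublevel} gives
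\[
\nu_{j+1}\le r\bigl(c\nu_j+QN+\lceil(j+1)\delta/\rho\rceil\bigr).
\]
Divide by $(rc)^{j+1}$ and sum over $j$. Since $rc\ge2$, this shows $\nu_j\le C_2(N+1)(rc)^j$ for $j\le k$. Every transition counted by $n_j$ is a delayed copy of a transition in $[0,j\delta]$. Therefore
\begin{equation}\label{eq:count}
1+n_j\le1+Q(\nu_j+N)\le C_3(N+1)(rc)^j .
\end{equation}

\emph{Step 3: the three bounds.} For $r=1$, inserting \eqref{eq:count} into \eqref{eq:product} gives (a), since $\prod_{j=1}^kc^j=c^{k/2}c^{k^2/2}$. For $r\ge2$, the exponents $r^{j-k}$ sum to at most $2$. The product in \eqref{eq:product} is then at most $(C_1C_3(N+1)(rc)^k)^2$, which gives (b). In case (c), we have $\sum_jn_j\le QS$. The inequality of arithmetic and geometric means gives $\prod_j(1+n_j)\le(1+QS/k)^k$.
\end{proof}

\subsection{Lower bounds for short-pulse filtration}

A \emph{pulse} of length $\Delta>0$ at time $T_0\ge0$ is the indicator of $[T_0,T_0+\Delta)$. Following \cite{FNS,FFNSD}, a circuit with one input port and one output port \emph{solves SPF} if:
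\begin{enumerate}
\item[S1)] The zero input produces the zero output.
\item[S2)] Some input pulse produces a nonzero output.
\item[S3)] There is $\varepsilon>0$ such that, whatever the input pulse, a rising output transition is never followed by a falling one within time $\varepsilon$.
\end{enumerate}

\begin{dfn}[Metastability window]
Fix the time $T_0$ of a pulse as in S2. The \emph{window} $W(T)$ is the outer Lebesgue measure of the set of all $\Delta>0$ such that the pulse of length $\Delta$ at time $T_0$ causes an output transition after time $T_0+\Delta+T$.
\end{dfn}

A circuit with bounded stabilization time would have $W(T)=0$ for large $T$. The next theorem refines the intermediate value argument that excludes this in \cite{FNNS,FFNSD}.

\begin{thm}\label{thm:window}
Let a circuit of gates of order $r$ solve SPF. Then, as $T\to\infty$ and with constants that depend on the circuit and on $T_0$:
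\begin{enumerate}
\item[(a)] If $r=1$, then $W(T)\ge c^{-T^2/(2\delta^2)-O(T)}$.
\item[(b)] If $r\ge2$, then $W(T)\ge\exp\bigl(-O(T\,r^{T/\delta})\bigr)$.
\item[(c)] If $r=1$ and the executions for all pulses at time $T_0$ have $O(t)$ transitions in $[0,t]$, uniformly in the pulse length, then $W(T)\ge e^{-O(T)}$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $u_\Delta$ be the pulse of length $\Delta$ at time $T_0$, let $u_0$ be the zero signal, and let $o_\Delta$ be the output for $u_\Delta$. By S1, all $o_\Delta$ have initial value $0$. Choose $\Delta_0$ as in S2, and let $T\ge\delta$ exceed the time of the first transition of $o_{\Delta_0}$. Put
\[
T'=T_0+\Delta_0+T+\varepsilon,\qquad \Phi(\Delta)=\int_0^{T'}o_\Delta(t)\,dt .
\]
The function $\Phi$ is continuous by Theorem~\ref{thm:main}. Moreover, $\Phi(0)=0$ by S1 and $\Phi(\Delta_0)\ge\varepsilon$ by S3. Let $\Delta_2\le\Delta_0$ be the least length with $\Phi(\Delta_2)=\varepsilon$, and let $\Delta_1$ be the largest zero of $\Phi$ below $\Delta_2$.

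For $\Delta\in(\Delta_1,\Delta_2)$, we have $0<\Phi(\Delta)<\varepsilon$. So $o_\Delta$ has a first rising transition, after which it stays at $1$ for time $\varepsilon$. Since $\Phi(\Delta)<\varepsilon$, this transition occurs after $T'-\varepsilon\ge T_0+\Delta+T$. Thus $W(T)\ge\Delta_2-\Delta_1$.

On the other hand,
\[
\varepsilon=\Phi(\Delta_2)-\Phi(\Delta_1)\le\DD_{T'}(u_{\Delta_2},u_{\Delta_1}).
\]
Apply Theorem~\ref{thm:main} with $N=2$, $d=\Delta_2-\Delta_1$ and $k=T/\delta+O(1)$, and solve for $d$. In case (b), this gives $d\ge(\varepsilon/(9C^k))^{r^k}$. In case (a), it gives $d\ge\varepsilon(3C)^{-k}c^{-k^2/2}$. In case (c), $S/k$ is bounded, so $d\ge e^{-O(k)}$.
\end{proof}

\section{An Extremal Circuit of Exp-Gates}\label{sec:exp}

In this section, we show that the term $T^2/(2\delta^2)$ in Theorems~\ref{thm:main}(a) and~\ref{thm:window}(a) is exact. The circuit has three parts: a clock whose frequency is multiplied by $c$ in every time slot, an amplifier whose gain per slot is proportional to this frequency, and an output stage.

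Fix an integer $c\ge2$ and put $\delta=\ln c$. Other values of $\delta$ are obtained by rescaling time. We use the same letter for a gate and its output signal, and write $I$ for the input. Every exp-gate starts at $x=0$ and has threshold $1/2$ unless stated otherwise.

Our circuits start \emph{at rest}: the initial state of every gate is an equilibrium of the mode selected by the initial values of its inputs. As all modes are autonomous, shifting the input shifts the execution, and we may take $T_0=0$.

The analysis is carried out in the exponential time $\sigma=e^t$. We write $\hat s(\sigma)=s(\ln\sigma)$, so a delay by $\delta$ turns $\hat s(\sigma)$ into $\hat s(\sigma/c)$. For an exp-gate, \eqref{eq:exp} gives
\begin{equation}\label{eq:integrator}
y'(\sigma)=2\hat b(\sigma)-1\qquad\text{for}\qquad y(\sigma)=\sigma\bigl(2\hat x(\sigma)-1\bigr).
\end{equation}
With threshold $1/2$, the output is $\one\{y>0\}$. In exponential time, an exp-gate is thus an exact integrator followed by a sign test.

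\subsection{A clock with exponentially growing frequency}\label{sec:clock}

Let $\alpha=c/(2(c-1))$. Define a triangular wave of period $2c$ and its shifted copies by
\[
\Lambda(\sigma)=\operatorname{dist}(\sigma+\alpha,\,2c\IZ),\qquad Y_j=\Lambda-j+\tfrac12\quad(1\le j\le c).
\]
Note that $|Y_j|\le c$. For $p\in\{0,1\}^c$, with the convention $p_{c+1}=0$, let
\[
\beta(p)=\bigvee_{j\le c,\ j\text{ odd}}(p_j\wedge\neg p_{j+1}).
\]
If $p_1\ge\dots\ge p_c$, then $\beta(p)$ is the parity of the number of ones in $p$.

The following lemma shows that the wave reproduces itself through a delay of $\delta$.

\begin{lem}\label{lem:wave}
Let $p_j(\sigma)=\one\{Y_j(\sigma)>0\}$. Then $\Lambda'(\sigma)=2\beta(p(\sigma/c))-1$ outside a discrete set.
\end{lem}
\begin{proof}
For $i\in\IZ$, let $J_i=(i-\frac12-\alpha,\,i+\frac12-\alpha)$. On $J_i$, the number of ones in $p$ is the integer nearest to $\Lambda$. This is $\operatorname{dist}(i,2c\IZ)$, which has the parity of $i$. Since $c\alpha=\alpha+c/2$, we have $cJ_i=(c(i-1)-\alpha,\,ci-\alpha)$. On this interval, $\Lambda$ has slope $1$ for odd $i$ and slope $-1$ for even $i$.
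\end{proof}

We next steer $c$ gates from rest onto these waves, using the rising edge of the input. Put
\[
\sigma_1=c(4c+1)-\alpha\ge4c^2,\qquad t_1=\ln\sigma_1,\qquad \Delta^*=t_1-\delta .
\]
The function $Y_j^0(\sigma)=\min\{\sigma-2c,\,Y_j(\sigma)\}$ on $[c,\sigma_1]$ is piecewise linear with slopes $\pm1$. It satisfies $Y^0_j(c)=-c$, and it equals $Y_j$ for $\sigma\ge3c$. Let $e_j:[\delta,t_1)\to\{0,1\}$ be the right-continuous step function with $2\hat e_j-1=(Y_j^0)'$. Let $\mathcal T$ be the finite set consisting of $\delta$, $t_1$ and all jump times of $e_1,\dots,e_c$.

The clock consists of exp-gates $P_1,\dots,P_c$. Each has one input from every $P_i$, with pure delay $\delta$, and one input from $I$ with pure delay $\theta$ for every $\theta\in\mathcal T$. The drive of $P_j$ at time $t$ is defined as follows:
\begin{itemize}
\item If $I(t-\delta)=1$ and $I(t-t_1)=0$, it is $e_j(\theta)$, where $\theta$ is the largest element of $\mathcal T$ with $I(t-\theta)=1$.
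\item Otherwise, it is $\beta(P_1(t-\delta),\dots,P_c(t-\delta))$.
\end{itemize}
Since $\beta(0)=0$, the clock starts at rest. Let $y_j$ be the function \eqref{eq:integrator} for $P_j$.

\begin{lem}\label{lem:clock}
If the input is a pulse of length $\Delta\ge\Delta^*$, then $y_j(\sigma)=Y_j(\sigma)$ for all $j$ and all $\sigma\ge3c$.
\end{lem}
\begin{proof}
The first rule applies exactly for $t\in[\delta,t_1)$. For such $t$, we have $I(t-\theta)=1$ if and only if $\theta\le t$, so the drive is $e_j(t)$. Before time $\delta$ the gates are at rest, so $y_j(c)=-c$. By \eqref{eq:integrator}, $y_j=Y^0_j$ on $[c,\sigma_1]$, which proves the claim up to $\sigma_1$.

Suppose that the claim holds up to some $\sigma\ge\sigma_1$. Then it holds on $[\sigma/c,\sigma]$, because $\sigma/c\ge3c$. Lemma~\ref{lem:wave} and \eqref{eq:integrator} give $y_j'=Y_j'$ almost everywhere on $[\sigma,c\sigma]$, so it holds up to $c\sigma$.
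\end{proof}

The amplifier will measure the excess of the pulse length over $\Delta^*$, by means of the signal
\[
I^+(t)=I(t-\delta)\wedge I(t-t_1).
\]
This signal vanishes for the zero input and for $\Delta\le\Delta^*$. For $\Delta=\Delta^*+\eta$ with $\eta>0$, it is the indicator of $[t_1,t_1+\eta)$. In exponential time, this interval starts at $\sigma_1$ and has length at least $\sigma_1\eta$.

\subsection{The output stage}

The output stage is the storage loop with high-threshold buffer of \cite{FNNS}, preceded by a low-threshold buffer. It observes a \emph{trigger} $R$, which is a Boolean function of two gate outputs and has initial value $0$. It consists of three exp-gates:
\begin{itemize}
\item $G_1$ has drive $R(t-\delta)$ and threshold $1/(8c)$.
\item $G_2$ has drive $G_1(t-\delta)\vee G_2(t-\delta)$ and threshold $1/2$.
\item $G_3$ has drive $G_2(t-\delta)$ and threshold $1-1/(4c)$. It feeds the output port.
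\end{itemize}

\begin{lem}\label{lem:output}
Let $C_0=\ln(32c^4)$.
\begin{enumerate}
\item[(a)] If $R$ is the zero signal, then so is $G_3$.
\item[(b)] For every $R$, the signal $G_3$ has no falling transition.
\item[(c)] Let $\tau\ge2c$. If $\hat R$ has integral at least $1$ over every interval of length $2c$ in $[\tau,\infty)$, then $G_3$ rises by time $\ln\tau+C_0$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $x_i$ be the state of $G_i$. Part (a) holds since all drives remain $0$.

(b) The drive of $G_2$ is at least that of $G_3$, so $x_2\ge x_3$. Suppose that $x_3$ reaches its threshold, and let $t^*>\delta$ be the first such time. By \eqref{eq:exp}, $e^t(1-x_3(t))$ is nondecreasing. Hence $1-x_3\le e^\delta/(4c)=1/4$ on $[t^*-\delta,t^*]$. On this interval $x_2\ge3/4$, so $G_2=1$. Consequently, $x_3$ increases strictly on $[t^*,t^*+\delta]$, and $G_2=1$ there as well. By induction, $x_3$ increases strictly on $[t^*,\infty)$.

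(c) For $\sigma\ge4c\tau$, we have
\[
\sigma\hat x_1(\sigma)=\int_1^\sigma\hat R(s/c)\,ds\ge c\int_\tau^{\sigma/c}\hat R
\ge c\,\frac{\sigma/c-2\tau}{2c}\ge\frac{\sigma}{4c}.
\]
So $G_1=1$ from time $\ln(4c\tau)$ on. After a further time $\delta+\ln2$, we have $G_2=1$ permanently. After another $\delta+\ln(4c)$, we have $G_3=1$.
\end{proof}

\subsection{The amplifier}

The amplifier $A$ is a copy of $P_1$ with two changes. Its input from $P_1$ is replaced by an input from $A$ itself, and its drive is OR-ed with $I^+$. The trigger is $R=A\wedge\neg P_1$.

The offset $z$ between $A$ and $P_1$ produces a trigger pulse of length about $z$ in every period of the clock, and these pulses add to the offset. Roughly, $z'(\sigma)$ is thus proportional to $z(\sigma/c)$. Equations of this type arise in Mahler's partition problem, and their solutions grow like $\exp((1+o(1))(\ln\sigma)^2/(2\ln c))$ \cite{Mahler,deBruijn}. The proof below is direct and does not use these results.

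\begin{thm}\label{thm:tight1}
For every integer $c\ge2$, there is a circuit of $c+4$ exp-gates, with internal fan-in $c$ and minimal pure delay $\delta=\ln c$, that starts at rest and solves SPF with
\[
W(T)\le c^{-T^2/(2\delta^2)+O(T\log T)}.
\]
Moreover, for every large $T$ there are input pulses $u,\tilde u$ with $\|u-\tilde u\|_T\le c^{-T^2/(2\delta^2)+O(T\log T)}$ and $\DD_T(u,\tilde u)\ge1$.
\end{thm}
\begin{proof}
Take the gates $P_1,\dots,P_c,A,G_1,G_2,G_3$. Property S3 holds by Lemma~\ref{lem:output}(b). If $I^+$ vanishes, then $A$ and $P_1$ have the same drive as long as their delayed outputs agree. By induction over the time slots, $A=P_1$, so $R$ and the output vanish. This proves S1, and shows that pulses with $\Delta\le\Delta^*$ cause no output transition.

Now let $\Delta=\Delta^*+\eta$ with $\eta>0$, so that Lemma~\ref{lem:clock} applies. Let $y_A$ be the function \eqref{eq:integrator} for $A$, and put $z=y_A-y_1$. Then $z=0$ on $[1,\sigma_1]$. We claim that
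\begin{equation}\label{eq:z}
z'(\sigma)\ge2\hat R(\sigma/c)\ge0\qquad\text{for almost all }\sigma>\sigma_1 .
\end{equation}
Suppose that $z\ge0$ up to some $\sigma\ge\sigma_1$. On $[\sigma_1/c,\sigma]$ we then have $\hat A\ge\hat P_1\ge\dots\ge\hat P_c$, and hence
\[
\beta(\hat A,\hat P_2,\dots,\hat P_c)-\beta(\hat P_1,\hat P_2,\dots,\hat P_c)=\hat R .
\]
Indeed, if $\hat A\ne\hat P_1$, then all $\hat P_j$ are $0$ and the difference is $1$. By \eqref{eq:integrator}, inequality \eqref{eq:z} holds on $[\sigma_1,c\sigma]$. So $z\ge0$ up to $c\sigma$, and the claim follows by induction.

Put $\tau_0=\sigma_1+c$. On $(\sigma_1,\tau_0)=cJ_{4c+2}$, the drive of $P_1$ is $0$, while that of $A$ is $1$ whenever $I^+=1$. Therefore
\[
z(\tau_0)\ge2\min\{\sigma_1\eta,\,c\}\ge\min\{\eta,1\}.
\]
For $\sigma\ge\tau_0$, we have $\hat R(\sigma)=1$ exactly if $\frac12-z(\sigma)<\Lambda(\sigma)\le\frac12$. Since $z$ is nondecreasing and $\Lambda$ has slopes $\pm1$, every interval $J\subseteq[\tau,\infty)$ of length $2c$, with $\tau\ge\tau_0$, satisfies
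\begin{equation}\label{eq:period}
\int_J\hat R\ge2\min\{z(\tau),\tfrac12\}.
\end{equation}

Let $\tau_k=c^k(\tau_0+2ck)$, so that $\tau_{k+1}=c(\tau_k+2c^{k+1})$. The interval $[\tau_k,\tau_k+2c^{k+1}]$ consists of $c^k$ periods. By \eqref{eq:z} and \eqref{eq:period},
\[
z(\tau_{k+1})\ge2c\int_{\tau_k}^{\tau_k+2c^{k+1}}\hat R\ge4c^{k+1}\min\{z(\tau_k),\tfrac12\}.
\]
Induction on $k$ gives $z(\tau_k)\ge\min\{c^{k(k+1)/2}\eta,\frac12\}$.

If $\eta\ge c^{-k^2/2}$, then $z(\tau_k)\ge\frac12$. By \eqref{eq:period} and Lemma~\ref{lem:output}, the output then has a single transition, which occurs by time
\[
\ln\tau_k+C_0=k\delta+\ln(\tau_0+2ck)+C_0 .
\]
In particular, S2 holds. Given a large $T$, take the largest $k$ for which this time is at most $T-1$. Then $k=T/\delta-O(\log T)$. Only lengths in $(\Delta^*,\Delta^*+c^{-k^2/2})$ can cause an output transition after time $T$, so $W(T)\le c^{-k^2/2}$. The two pulses whose lengths are the endpoints of this interval produce outputs that differ on $[T-1,T]$.
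\end{proof}

Theorem~\ref{thm:tight1} separates the model from analog circuits. Suppose that a whole circuit is described by one bounded Lipschitz ODE for each value of its binary input. By Lemma~\ref{lem:gronwall}, pulses whose lengths differ by $\eta$ then lead to voltages that differ by at most $2Me^{KT}\eta$ at time $T$. In our circuit, a difference of $\eta=e^{-\Omega(T^2)}$ changes the voltage of $G_3$ at time $T$ by at least $7/8$. Thus the model is faithful with respect to the solvability of SPF, but not with respect to its speed. By Theorem~\ref{thm:window}(c), such behavior of gates of order $1$ requires unbounded transition rates.

\section{Extremal Circuits with Threshold Tangencies}\label{sec:tangent}

In this section, we keep the clock and the output stage of Section~\ref{sec:exp}, with $c=2$ and $\delta=\ln2$, and replace the amplifier by a gate with a curved threshold. The wave $Y_1$ now has period $4$ and range $[-\frac12,\frac32]$.

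\subsection{A planar amplifier}

Let $\varphi:\IR\to\IR$ be of one of the following two types:
\begin{enumerate}
\item[(i)] $\varphi(w)=w^r/2$ for an integer $r\ge2$.
\item[(ii)] $\varphi$ is smooth and even, $\varphi(0)=0$, and $0<\varphi''(w)\le1$ for $w\ne0$.
\end{enumerate}
In both cases, $\varphi$ is convex and strictly increasing on $[0,1]$, with $0<\varphi(w)\le w^2/2$ for $0<w\le1$. Moreover, $0<|\varphi(\pm1)|<1$.

The gate $A$ has all the inputs of $P_1$, and one more from its own output with pure delay $\delta$. Its state $(w,v)\in[-1,1]^2$ starts at $(-1,0)$ and obeys
\[
\dot w=2b-1-w,\qquad \dot v=b_A-v,\qquad b_A(t)=I^+(t)\vee R(t-\delta).
\]
Here $b$ is the drive of $P_1$, and the trigger is $R=A\wedge P_1$. The output is $A=\one\{v>\varphi(w)\}$. In the coordinates $(\frac12+v-\varphi(w),\,w)$, this is a gate with threshold $\frac12$ and smooth modes, which are polynomial for type (i). The circuit starts at rest, and $P_1=\one\{w>0\}$ at all times.

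\begin{lem}\label{lem:planar}
Every solution for a single mode of $A$ meets the threshold only finitely often on $[0,\infty)$. For type (i), the gate has order $r$.
\end{lem}
\begin{proof}
With $s=e^{-t}$, such a solution has $w=\pm1+a_1s$ and $v=b_A+a_2s$ for constants $a_1,a_2$. Its signed distance from the threshold is
\[
g=b_A+a_2s-\varphi(\pm1+a_1s),
\]
which is nonzero at $s=0$. For type (ii), $g$ is strictly concave in $s$ or a nonzero affine function of $s$, so it has at most two zeros. For type (i), $g$ is a nonzero polynomial in $s$ of degree at most $r$. It has finitely many zeros, each of multiplicity at most $r$, also as a function of $t$. Lemma~\ref{lem:criteria}(a) applies.
\end{proof}

The proof works equally for the open invariant box $(-2,2)^2$, and an exp-gate can be given the open state space $(-1,2)$. Since finitely many threshold contacts allow only finitely many alternating critical points, all our gates also satisfy \cite[Definition~1]{FFNSD}.

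Let $\varphi^{\circ k}$ denote the $k$-fold iterate of $\varphi$. In this section, put $\tau_0=\sigma_1+2$ and $\tau_{k+1}=2(\tau_k+4)$. Then $2^k\le\tau_k\le2^k(\tau_0+8)$.

\begin{lem}\label{lem:amplify}
The circuit solves SPF, and $R$ and the output vanish for $\Delta\le\Delta^*$. For $\Delta=\Delta^*+\eta$ and $k\ge0$, the following hold:
\begin{enumerate}
\item[(a)] If $0<\zeta\le1$ and $\eta\ge\varphi^{\circ(k+1)}(\zeta)$, then $\int_{\tau_k}^{\tau_k+4}\hat R\ge2\zeta$.
\item[(b)] If $\eta\ge\varphi^{\circ k}(2^{-k})$, then the output has a single transition, which occurs by time $k\delta+C_4$, where $C_4=\ln(\tau_0+8)+C_0$.
\end{enumerate}
\end{lem}
\begin{proof}
Property S3 holds by Lemma~\ref{lem:output}(b). While $v=0$, we have $R=0$, since $w>0$ implies $\varphi(w)>0$. If $I^+$ vanishes, induction over the time slots thus gives $v=0$ and $R=0$ forever. This proves S1 and the claim for $\Delta\le\Delta^*$. Property S2 will follow from (b).

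Let $\eta>0$ and put $z(\sigma)=\sigma\hat v(\sigma)$. Then $z'=\hat b_A\ge\hat R(\sigma/2)\ge0$, and
\[
z(\tau_0)\ge\min\{\sigma_1\eta,2\}\ge\min\{\eta,1\}.
\]
For $\sigma\ge\tau_0$, Lemma~\ref{lem:clock} gives $\hat w=Y_1/\sigma$. Hence
\begin{equation}\label{eq:trigger}
\hat R(\sigma)=1\quad\text{if}\quad Y_1(\sigma)>0\ \text{ and }\ \sigma\varphi\bigl(Y_1(\sigma)/\sigma\bigr)<z(\sigma).
\end{equation}

Suppose that $z(\tau_j)\ge\varphi(\zeta)$ for some $0<\zeta\le1$. If $\sigma\ge\tau_j$ and $0<Y_1(\sigma)<\zeta$, then convexity and $\varphi(0)=0$ give
\[
\sigma\varphi(Y_1/\sigma)\le\varphi(Y_1)<\varphi(\zeta)\le z(\sigma),
\]
so $\hat R(\sigma)=1$. In each period, the set $\{0<Y_1<\zeta\}$ has measure $2\zeta$. Consequently,
\begin{equation}\label{eq:round}
z(\tau_j)\ge\varphi(\zeta)\quad\Longrightarrow\quad
\int_{\tau_j}^{\tau_j+4}\hat R\ge2\zeta\ \text{ and }\ z(\tau_{j+1})\ge\zeta .
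\end{equation}
Applying \eqref{eq:round} for $j=0,\dots,k$ proves (a).

For (b), $k$ applications of \eqref{eq:round} give $z(\tau_k)\ge2^{-k}$. If $\sigma\ge\tau_k$ and $0<Y_1(\sigma)<\frac12$, then
\[
\sigma\varphi(Y_1/\sigma)\le\frac{Y_1^2}{2\sigma}<2^{-k}\le z(\sigma).
\]
By \eqref{eq:trigger}, $\hat R$ has integral at least $1$ over every interval of length $4$ in $[\tau_k,\infty)$. Lemma~\ref{lem:output} completes the proof.
\end{proof}

\subsection{Finite contact order}

Type (i) shows that Theorems~\ref{thm:main}(b) and~\ref{thm:window}(b) are tight.

\begin{thm}\label{thm:tightr}
For every integer $r\ge2$, there is a circuit of five exp-gates and one planar gate of order $r$ with polynomial modes that has minimal pure delay $\delta=\ln2$, starts at rest, and solves SPF with
\[
W(T)\le\exp\bigl(-\Omega(T\,r^{T/\delta})\bigr).
\]
Moreover, there are a pulse $u$ and a constant $k_0$ such that, for every large $T$, no bound $\DD_T(u,\tilde u)=O(\|u-\tilde u\|_T^\kappa)$ holds with $\kappa>r^{k_0-T/\delta}$.
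\end{thm}
\begin{proof}
Take $\varphi(w)=w^r/2$, so that $\varphi^{\circ k}(\zeta)\le\zeta^{r^k}$ on $[0,1]$. Lemma~\ref{lem:amplify}(b) with $k=\lfloor(T-C_4)/\delta\rfloor$ gives
\[
W(T)\le\varphi^{\circ k}(2^{-k})\le2^{-kr^k},
\]
which is the first claim.

For the second, take the largest $k$ with $\ln(\tau_k+4)\le T$, so that $k=T/\delta-O(1)$. Let $u$ and $\tilde u$ have lengths $\Delta^*$ and $\Delta^*+\zeta^{r^{k+1}}$, where $0<\zeta\le1$. By Lemma~\ref{lem:clock}, both executions have the same clock signals for $\sigma\ge\tau_0$. The trigger vanishes in the first one. The two outputs of $A$ therefore differ on the part of $[\tau_k,\tau_k+4]$ where $\hat R=1$ in the second one. By Lemma~\ref{lem:amplify}(a) and $dt=d\sigma/\sigma$,
\[
\DD_T(u,\tilde u)\ge\frac{2\zeta}{\tau_k+4},\qquad\text{whereas}\qquad\|u-\tilde u\|_T\le\zeta^{r^{k+1}}.
\]
Letting $\zeta\to0$ excludes every exponent $\kappa>r^{-k-1}$.
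\end{proof}

\subsection{Infinite contact order}

Type (ii) shows that the assumption of finite order cannot simply be dropped.

\begin{thm}\label{thm:norate}
For every nonincreasing $\psi:[0,\infty)\to(0,1]$, there is a circuit of six gates with smooth autonomous modes, all satisfying \cite[Definition~1]{FFNSD}, that has minimal pure delay $\ln2$, starts at rest, and solves SPF with $W(T)\le\psi(T)$ for all large $T$. For these $T$, there are input pulses $u,\tilde u$ with $\|u-\tilde u\|_T\le\psi(T)$ and $\DD_T(u,\tilde u)\ge1$.
\end{thm}
\begin{proof}
Let $\chi(s)=e^{-1/s}$ for $s>0$ and $\chi(s)=0$ otherwise. Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and
\[
\varphi''(w)=\sum_{i\ge0}2^{-i-1}\,\psi(i)\,\chi(w^2-4^{-i}).
\]
Each derivative of $\chi$ is bounded, so the series converges with all its derivatives on compact sets. Thus $\varphi$ is of type (ii). For $|w|\le2^{-k}$, only the terms with $i>k$ contribute, and $\varphi''(w)\le\psi(k)$. For $k\ge1$, it follows that
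\[
\varphi^{\circ k}(2^{-k})\le\varphi(2^{-k})\le\psi(k).
\]
Take $k=\lceil T\rceil$. Since $\delta=\ln2<1$, we have $k\delta+C_4\le T-1$ for large $T$. By Lemma~\ref{lem:amplify}, the output is zero for $\Delta\le\Delta^*$, and has its only transition by time $T-1$ for $\Delta\ge\Delta^*+\psi(T)$. Both claims follow.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For digitized hybrid gates of finite contact order, we replaced the continuity theorem by explicit moduli of continuity that hold for all circuits with positive pure delays, and we replaced the impossibility of bounded SPF by lower bounds on the metastability window. Matching circuits show that the worst-case sensitivity is $e^{\Theta(T^2)}$ for order $1$, and that the smallest window is doubly exponential for every higher order. Without finite order, there is no general rate. The exponential lower bound on the window known from analog circuits is recovered for gates of order $1$ whose transition rate stays bounded.

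Some questions remain open. For order $1$, our bounds differ by $O(T\log T)$ in the exponent. The extremal circuits rely on exact delays and on unbounded frequencies, so they exhibit a limitation of the model and are not proposals for hardware. We do not know whether similar behavior survives perturbations of the delays. Finally, our gates select their mode from the current values of the delayed inputs. Models whose ODEs also depend on the time since the last input transition, such as the advanced NOR model of \cite{FFNSD}, are not covered.

\end{document}
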